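# Uniform Sampling of Multi-Agent Safe Sets with Weak Pairwise Constraints up to the Sharp Load e/(1+e)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario-based verification bounds the volume of the states at which a controller violates a control barrier function constraint, provided the scenarios are uniform on the safe set. We determine how crowded a multi-agent system can be before such scenarios become hard to generate. The agents may be heterogeneous and the pairwise barriers nonconvex. Suppose that each neighbour excludes at most a fraction $\delta$ of an agent's states, and that these fractions sum to at most $\alpha$. For every $\alpha<e/(1+e)\approx0.731$ and $\delta\le\delta_0(\alpha)$, local resampling has a relaxation time independent of the number $N$ of agents. A distributed algorithm then reaches total variation error $\varepsilon$ in $O(N^{C\delta}\log(N/\varepsilon))$ rounds, which is logarithmic when $\delta=O(1/\log N)$. Above $e/(1+e)$, a theorem of Davies and Perkins excludes polynomial-time sampling unless NP = RP. As a special case, Glauber dynamics mixes rapidly on the $q$-colourings of every graph of maximum degree $\Delta$ when $q\ge(1+1/e+\eta)\Delta$ and $q$ is large in terms of $\eta>0$.

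**Keywords:** Multi-Agent Systems, Safety Verification, Scenario Approach, Distributed Sampling, Markov Chains

## 1 Introduction

Collision avoidance in a multi-agent system is commonly encoded by one control barrier function (CBF) for each pair of agents [2,3]. A distributed controller with limited communication may violate the resulting constraints at some states. Wang, Papachristodoulou and Margellos [1] proposed to quantify this risk by testing the controller on random states, called scenarios.

The meaning of such a test depends on the law of the scenarios. Under the uniform law on the safe set, the violation probability is a volume fraction. The authors of [1] single out this law, observe that it is difficult to sample, and instead place the agents one after another. Their certificate therefore concerns a different law, which can miss almost all of the volume (Section 5.2). This paper asks when the agents can sample the uniform law itself.

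### 1.1 Related Work

Scenario theory [4], including its recent multi-criteria form [5], takes independent samples as given. Generating them here is a sampling problem with hard pairwise constraints. Its natural parameter is the *load* $\alpha$, the total fraction of an agent's states that its neighbours can exclude.

The classical coupling argument [6] gives rapid mixing for $\alpha<1/2$. Further progress has used special structure. For proper colourings, where $\alpha=\Delta/q$, Vigoda [7] reached $q>11\Delta/6$. The best bound for arbitrary graphs that we know of is $q\ge1.809\Delta$ for large $\Delta$ [8], a load of about $0.553$. Better bounds hold without short cycles [9,10].

The closest work concerns identical agents on a finite state space, that is, independent sets of a prescribed size. Davies and Perkins [11] located the computational threshold, which tends to $e/(1+e)$ in our normalization. Jain, Michelen, Pham and Vuong [12] proved optimal mixing below it. They use a local limit theorem to condition a hard-core gas on one quantity, its size. Heterogeneous agents require conditioning on $N$ quantities, one for each agent.

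We replace the local limit theorem by a comparison of generators, in the style of Stein's method [15]. Several ingredients are borrowed:

- the recursion of Weitz [13], in the continuum form and with the square-root potential of Michelen and Perkins [14];
- concentration of the available volume [9], and clans of ancestors [16];
- local-to-global arguments for variance and entropy [17–20], and coupling bounds for entropy [21];
- parallel simulation by fixed-point iteration [22].

### 1.2 Contributions

1. For every $\alpha<e/(1+e)$ and sufficiently weak individual constraints, we prove a Poincaré inequality independent of $N$. The network and the shapes of the pairwise constraints are arbitrary. By [11], the load threshold is optimal for polynomial-time sampling unless NP = RP.
2. Under the same assumptions, we obtain a distributed sampler and a two-sided certificate for the volume fraction of violating states. The confidence bounds contain no factor depending on $N$.
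3. We deduce rapid mixing for colourings of arbitrary graphs with $q\ge1.368\Delta$ and $q$ sufficiently large.

The constants are not optimized, and the proof requires a very small $\delta_0(\alpha)$. The results are asymptotic statements about large teams.

### 1.3 Organization

Section 2 introduces the model. Section 3 presents the sampler and its threshold, and Section 4 the verification result. Section 5 gives examples, and Section 6 concludes. The main proof is in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We write $\boldsymbol x=(x_1,\dots,x_N)$ for the joint state, and $\boldsymbol x_{-i}$ for the states of all agents except $i$. Total variation distance and relative entropy are denoted by TV and KL. Logarithms are natural, and
$$\alpha_c:=\frac e{1+e}.$$

### 2.2 Control Barrier Functions

Agent $i$ has dynamics $\dot x_i=f_i(x_i)+g_i(x_i)u_i$. Its domain $\mathcal X_i$ is a Borel set of finite positive volume, with uniform probability measure $m_i$.

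**Assumption 1.** The agents communicate over an undirected graph. Each edge $\{i,j\}$ carries a Borel barrier function $b_{ij}(x_i,x_j)$ that both agents can evaluate. The safe set is
$$\mathcal H=\Big\{\boldsymbol x\in\prod_i\mathcal X_i:\ b_{ij}(x_i,x_j)\ge0\text{ on every edge}\Big\}.$$

States $x_i$ and $x_j$ *conflict* if $b_{ij}(x_i,x_j)<0$. For differentiable barriers and a feedback $\boldsymbol u(\boldsymbol x)$, the CBF constraints are
$$\dot b_{ij}+\chi_{ij}(b_{ij})\ge0,\tag{1}$$
where the $\chi_{ij}$ are extended class-$\mathcal K$ functions [2].

### 2.3 Violation Probability

Let $\pi$ be the uniform law on $\mathcal H$. For a fixed measurable feedback, the quantity to be certified is
$$V=\pi\{\boldsymbol x:\ \text{(1) fails on some edge}\}.$$

## 3 Distributed Scenario Sampling

**Assumption 2.** There are numbers $p_{ij}=p_{ji}\ge0$, with $p_{ii}=0$, such that every state of agent $j$ conflicts with a set of states of agent $i$ of $m_i$-measure at most $p_{ij}$. Moreover,
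$$\max_i\sum_jp_{ij}\le\alpha<1,\qquad\max_{i,j}p_{ij}\le\delta.$$

Whatever the others do, each agent then has a fraction at least $1-\alpha$ of its domain available. In particular, $\mathcal H$ has positive volume.

### 3.1 Resampling Dynamics

To *update* agent $i$, draw from $m_i$ until a state is found that conflicts with no current neighbour. This is the elementary step of [1, Algorithm 3], which places each agent once. We repeat it. Updates preserve $\pi$.

**Theorem 1.** For every $\alpha<\alpha_c$ there are $\delta_0>0$ and $C<\infty$, depending only on $\alpha$, such that the following hold under Assumptions 1 and 2 with $\delta\le\delta_0$.

(a) For every $f\in L^2(\pi)$,
$$\operatorname{Var}_\pi f\le C\sum_i\mathbb E_\pi\operatorname{Var}_\pi(f\mid\boldsymbol x_{-i}).$$

(b) If $\nu'$ is obtained from a law $\nu$ by updating a uniformly chosen agent, then
$$\mathrm{KL}(\nu'\|\pi)\le\Big(1-\frac1{CN^{1+C\delta}}\Big)\mathrm{KL}(\nu\|\pi).$$

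*Proof.* See Appendix. ∎

**Remark 1.** The proof compares $\pi$ with a gas in which each agent may have any number of points. The activity of agent $i$ is the reciprocal of its mean available volume. The total activity in conflict with any one point is thus at most $\alpha/(1-\alpha)$, which is below the uniqueness threshold $e$ exactly when $\alpha<\alpha_c$. The main step shows that imposing one point per agent does not appreciably increase the covariance of this gas.

**Remark 2.** Some restriction on $\delta$ is necessary. Take two agents on $[0,1]$ that conflict when they lie in different halves. Then $\alpha=\delta=1/2$, and updates never change the occupied half.

### 3.2 Distributed Algorithm

The agents fix their randomness in advance and repeatedly correct a guess of the whole history of updates.

**Algorithm 1** (Scenario sampling for agent $i$, with parameters $T$ and $k$)

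1. Draw one update time uniformly from $[-1,0]$, and further times from a rate-one Poisson process on $(0,T]$.
2. Attach to each update an independent sequence of independent candidates from $m_i$, generated as needed and stored. Initialize its value to the first candidate.
3. Repeat for $k$ rounds:
   - **Send** all update times and values to the neighbours, and **receive** theirs.
   - For each own update, read the value of every neighbour's latest earlier update, if there is one. **Reset** the own value to the first candidate that conflicts with none of these.
4. **Output** the value of the last update.

**Theorem 2.** Under the assumptions of Theorem 1, let $\varepsilon\in(0,1/2)$ and
$$T=CN^{C\delta}\log(4N/\varepsilon^2),\qquad k=\lceil60(T+1)+\log(2N/\varepsilon)\rceil.$$
The joint output of Algorithm 1 is within total variation distance $\varepsilon$ of $\pi$. If $\delta=O(1/\log N)$, then $k=O(\log(N/\varepsilon))$.

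*Proof.* Define the *ideal* values by processing all updates in chronological order. The ideal state at time zero lies in $\mathcal H$ and has density at most $(1-\alpha)^{-N}\le4^N$ with respect to $\pi$. The number of later updates is Poisson with mean $NT$. Theorem 1(b) and Pinsker's inequality put the ideal output within $\varepsilon/2$ of $\pi$.

Condition on the update times. Let $e_l(u)$ be the probability that update $u$ of agent $i$ has a non-ideal value after $l$ rounds. Its candidates are independent of all values, guessed or ideal, of earlier updates. The first candidates in two sets $F,F'$ differ with probability $m_i(F\triangle F')/m_i(F\cup F')$. Available sets have measure at least $1/4$, so
$$e_l(u)\le8\sum_jp_{ij}\,e_{l-1}(u_j),$$
where $u_j$ is the latest update of $j$ before $u$, and absent terms are zero.

Iterate this inequality, sum over $u$, and average over the times. Each term involves $k+1$ strictly ordered times, whose joint intensity is at most one. The probability that any value is non-ideal is therefore at most
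$$N\frac{(8(T+1))^{k+1}}{(k+1)!}\le Ne^{-k}\le\varepsilon/2.\qquad∎$$

### 3.3 Sharpness of the Threshold

We use the following theorem of [11]. For each $\Delta\ge3$ there is a density $\rho_c(\Delta)$, with $\Delta\rho_c(\Delta)\to\alpha_c$, having this property. If $\rho>\rho_c(\Delta)$ and NP ≠ RP, no fully polynomial randomized approximation scheme counts the independent sets of a given size $N\le\rho n$ in $n$-vertex graphs of maximum degree $\Delta$.

**Proposition 3.** Fix $\alpha\in(\alpha_c,1)$ and $\delta>0$. Consider systems satisfying Assumptions 1 and 2 whose domains consist of $n$ equal cells, with conflicts listed by pairs of cells. Unless NP = RP, no algorithm samples $\pi$ to total variation error $\varepsilon$ in time polynomial in $N$, $n$ and $1/\varepsilon$.

*Proof.* Choose $\Delta$ so that $\rho=\alpha/(\Delta+1)>\rho_c(\Delta)$. Identify the cells with the vertices of the input graph, and let equal or adjacent cells conflict. Assumption 2 holds with $p_{ij}=(\Delta+1)/n$ whenever $N\le\rho n$ and $n\ge(\Delta+1)/\delta$.

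Let $Z_l$ be the normalized safe volume for $l$ agents. The graph has $n^NZ_N/N!$ independent sets of size $N$. Each ratio $Z_{l+1}/Z_l$ is the mean fraction of cells left available by a uniform $l$-agent state, and lies in $[1-\alpha,1]$. A sampler would estimate all these ratios and give the excluded approximation scheme. ∎

## 4 Distributed Safety Verification

Fix $\beta\in(0,1)$ and run $R$ independent copies of Algorithm 1 with $\varepsilon=\beta/(2R)$. The copies can share the same communication rounds. The agents check (1) locally. A final network-wide aggregation gives the number $s$ of scenarios with at least one violation.

Let $\underline\epsilon(s)$ and $\overline\epsilon(s)$ be the Clopper–Pearson bounds [23], defined by
$$\mathbb P\{\mathrm{Bin}(R,\underline\epsilon)\ge s\}=\beta/4,\qquad\mathbb P\{\mathrm{Bin}(R,\overline\epsilon)\le s\}=\beta/4,$$
with $\underline\epsilon(0)=0$ and $\overline\epsilon(R)=1$.

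**Corollary 4.** Under the assumptions of Theorem 1,
$$\mathbb P\{\underline\epsilon(s)\le V\le\overline\epsilon(s)\}\ge1-\beta.$$
Moreover, $\overline\epsilon(0)\le\log(4/\beta)/R$.

*Proof.* By Theorem 2, the scenarios can be coupled with independent uniform ones, with failure probability at most $\beta/2$. For uniform scenarios, $s$ is binomial with parameter $V$, and each bound fails with probability at most $\beta/4$. The last claim follows from $(1-\overline\epsilon(0))^R=\beta/4$. ∎

The same coupling transfers any scenario bound for independent uniform samples, with a confidence loss of $R\varepsilon$. As in [1], the certificate concerns the CBF constraints at states. It is not a statement about trajectories.

## 5 Examples

### 5.1 Multi-Robot Collision Avoidance

Consider planar double integrators with positions $r_i$ in a workspace $W$, speeds at most $\bar v$, and acceleration limits $\bar a_i$. The braking barrier of [3] is
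$$b_{ij}=\sqrt{2(\bar a_i+\bar a_j)(\|r_i-r_j\|-D_{ij})}+\frac{(r_i-r_j)^\top(v_i-v_j)}{\|r_i-r_j\|},$$
and robots closer than $D_{ij}$ also conflict.

No conflict occurs beyond the distance $D_{ij}+2\bar v^2/(\bar a_i+\bar a_j)$. We may take $p_{ij}$ to be the area of a disc of this radius divided by the area of $W$. If the radii are bounded and the area of $W$ is proportional to $N$, then $\delta=O(1/N)$. Theorem 2 then gives logarithmically many rounds for large $N$ at any fixed load below $\alpha_c$.

### 5.2 Failure of a Single Pass

Let $\mathcal X_i=[0,1]$ and cut its lower half into $N$ equal cells. Two agents conflict when they occupy the same cell. Then $\alpha=1/2$ and $\delta=1/(2N)$.

If $uN$ other agents are in the lower half, an update lands there with probability $(1-u)/(2-u)$, which is concave in $u$. By symmetry, the probability $z$ of the lower half under $\pi$ satisfies $z\le(1-z)/(2-z)+o(1)$. Hence $z\le0.382+o(1)$.

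Consider the event that fewer than $45\%$ of the first $\lfloor\sqrt N\rfloor$ agents lie in the lower half. By Theorem 1(a) and Chebyshev's inequality, its volume fraction tends to one. Under sequential placement in index order, each of these agents lands there with conditional probability $1/2-o(1)$. The probability of the event then tends to zero.

### 5.3 Graph Colourings

**Corollary 5.** For every $\eta>0$ there are $q_0$ and $C$ such that the following holds. Let a graph have $N$ vertices and maximum degree $\Delta$, and let
$$q\ge\max\{q_0,(1+1/e+\eta)\Delta\}.$$
Then Glauber dynamics on its proper $q$-colourings has relaxation time at most $CN$ updates. It mixes from every start in $O(N^{1+C/q}\log(Nq))$ updates.

*Proof.* Cut each domain into $q$ equal cells, and let adjacent vertices conflict in equal cells. Apply Theorem 1 with $\delta=1/q$ and $\alpha=(1+1/e+\eta)^{-1}<\alpha_c$. A fixed colouring has relative entropy at most $N\log q$. ∎

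## 6 Conclusion

For weak pairwise constraints, the load $e/(1+e)$ separates efficient distributed sampling of the safe set from computational hardness, assuming NP ≠ RP. Below it, scenario verification can certify volume fractions for heterogeneous agents. Practical constants, barriers involving more than two agents, and the removal of the factor $N^{C\delta}$ are left open.

## A Appendix

### A.1 A class closed under conditioning

Fix $\alpha<\alpha_c$ and assume $\delta\le1/100$. Then $1-\alpha>1/4$ and $\Lambda:=\alpha/(1-\alpha)<e$.

Let $U$ be the disjoint union of the domains, with an atomless measure $m$. For $x\in U$, write $\iota(x)$ for its agent and $\Gamma(x)$ for the set of points in conflict with it. Points of the same agent never conflict. An *$(\alpha,\delta)$-system* has symmetric $p_{ij}\in[0,\delta]$, with $p_{ii}=0$, such that
$$m(\Gamma(x)\cap\mathcal X_j)\le p_{\iota(x)j},\qquad\sum_jp_{ij}\le\alpha,\qquad1-\alpha+\sum_jp_{ij}\le m(\mathcal X_i)\le1.$$
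Its law $\pi$ is the normalized product measure on conflict-free states.

This class contains the systems of Theorem 1. Conditioning agent $j$ to be at $y$ deletes that agent and removes $\Gamma(y)$ from $U$. The result is again an $(\alpha,\delta)$-system, called a *pinned* system.

We denote a sample from $\pi$ by $\sigma$ and regard it as a subset of $U$. Deleting the point of agent $i$ gives $\sigma_{-i}$. For a finite configuration $\tau$ and $g:U\to\mathbb R$, put
$$J_x(\tau)=\mathbf 1\{\tau\cap\Gamma(x)=\emptyset\},\qquad a_i(\tau)=\int_{\mathcal X_i}J_x(\tau)\,m(dx),\qquad\bar g(\tau)=\sum_{x\in\tau}g(x).$$
Norms of functions on $U$ are taken in $L^2(m)$, and norms of functions of $\sigma$ in $L^2(\pi)$.

If $\tau$ has at most one point per agent, then $a_i(\tau)\in[1-\alpha,1]$. Given $\sigma_{-i}$, the point $\sigma_i$ has density $J_x/a_i\le4$. Successive conditioning gives $\mathbb EJ_x\ge\prod_j(1-4p_{ij})\ge e^{-4}$. Thus its marginal $\pi_i$ satisfies
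$$e^{-4}\le d\pi_i/dm\le4\quad\text{on }\mathcal X_i.\tag{2}$$

Let $E_i$ be conditional expectation given $\sigma_{-i}$, and put $Q_i=I-E_i$ and $Q=\sum_iQ_i$. Let $K(\pi)$ be the best constant in $\operatorname{Var}f\le K(\pi)\langle f,Qf\rangle$. If $F$ is also defined on partial configurations, then
$$\operatorname{Var}F\le K(\pi)\sum_j\mathbb E\big(F(\sigma)-F(\sigma_{-j})\big)^2.\tag{3}$$

### A.2 The reference gas

Put $\lambda_i=1/\mathbb E_\pi a_i\in[1,(1-\alpha)^{-1}]$, and let $\lambda=\lambda_im$ on $\mathcal X_i$. Then $\lambda(\Gamma(x))\le\Lambda$. Let $\mu$ be the law of a Poisson process of intensity $\lambda$, conditioned to have no conflicts. The Mecke formula [24] gives
$$\mathbb E_\mu\sum_{x\in\tau}F(x,\tau\setminus x)=\mathbb E_\mu\int F(x,\tau)J_x(\tau)\,\lambda(dx).\tag{4}$$

For either law, let $v(A)$ be the probability that $A$ contains no point, and set
$$\zeta(A,x)=\sqrt{v(A\cup\Gamma(x))/v(A)}\in[0,1].$$
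Order $U$ through a Borel injection into $[0,1]$. For $A\subset B$, let $A_y=A\cup\{z\in B:z<y\}$. Decomposing according to the first point in $B\setminus A$ and using (4),
$$v_\mu(A)-v_\mu(B)=\int_{B\setminus A}v_\mu(A_y\cup\Gamma(y))\,\lambda(dy).\tag{5}$$
Apply this to every initial segment of $B\setminus A$. Since $\lambda$ is atomless, the chain rule yields
$$\frac{v_\mu(B)}{v_\mu(A)}=\exp\Big(-\int_{B\setminus A}\zeta_\mu(A_y,y)^2\,\lambda(dy)\Big).\tag{6}$$
Taking $B=A\cup\Gamma(x)$ gives the recursion of [14]:
$$\zeta_\mu(A,x)=\exp\Big(-\frac12\int_{\Gamma(x)\setminus A}\zeta_\mu(A_y,y)^2\,\lambda(dy)\Big).\tag{7}$$

The right side is a contraction in the supremum norm of $\zeta$, with constant $\kappa=\sqrt{\Lambda/e}<1$. Indeed, if $s$ denotes the integral, Cauchy–Schwarz bounds the norm of the derivative by $e^{-s/2}\sqrt{s\Lambda}\le\kappa$.

**Lemma 6.** $\operatorname{Var}_\mu\bar g\le C_0\|g\|^2$, where $C_0=4+8/(1-\kappa)$.

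*Proof.* Suppose $|g|\le1$, replace $\lambda$ by $e^{tg}\lambda$, and differentiate at $t=0$. The number $M=\sup_{A,x}|\partial_t\zeta_\mu(A,x)|$ is finite, because $|\partial_t\log v_\mu(A)|\le2\lambda(U)$. By (7),
$$M\le\kappa M+\sup_{s\ge0}\tfrac s2e^{-s/2}\le\kappa M+1.$$
The mean measure of the tilted gas is $e^{tg(x)}\zeta_\mu(\emptyset,x)^2\lambda(dx)$. Differentiating it gives
$$|\operatorname{Cov}_\mu(\bar u,\bar g)|\le(1+2M)\|u\|_{L^1(\lambda)}.$$
The covariance operator is symmetric, so its norm is at most $1+2M$ on both $L^\infty(\lambda)$ and $L^1(\lambda)$, and hence on $L^2(\lambda)$. Finally, $\lambda\le4m$. ∎

### A.3 Local comparison

In Sections A.3 and A.4 we assume $K(\pi)\le K$ for a fixed $K\ge1$. The symbol $o(1)$ denotes a quantity that tends to zero as $\delta\to0$, with $\alpha$, $K$ and the auxiliary parameters fixed. It is uniform over all systems, and in particular over $N$.

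Put $w_i=1/(\lambda_ia_i)-1$. Deleting $\sigma_j$ changes $a_i$ by at most $p_{ij}$. By (3), $\operatorname{Var}a_i\le K\delta$. Therefore
$$|w_i|\le3,\qquad\mathbb Ew_i^2\le16K\delta,\qquad|w_i(\sigma)-w_i(\sigma_{-j})|\le16p_{ij}.\tag{8}$$

Call $A\subset U$ *$n$-small* if it is contained in a union of $n$ sets $\Gamma(x)$. Then $m(A)\le n$ and $m(A\cap\mathcal X_i)\le n\delta$.

**Lemma 7.** Fix $n$. Uniformly over $n$-small sets $A$ and agents $i$, the law of $\sigma_{-i}\cap A$ is within total variation distance $o(1)$ of the law of $\tau\cap A$ under $\mu$.

*Proof.* Since $\pi(\sigma_i\in A)\le4n\delta$, it suffices to treat $\sigma\cap A$. For small $\delta$, successive conditioning gives $v_\pi(A)\ge e^{-8n}$.

Let $A\subset B$ with $B$ $n$-small. The first-point decomposition under $\pi$ reads
$$v_\pi(A)-v_\pi(B)=\int_{B\setminus A}\mathbb E\big[(1+w_{\iota(y)})\mathbf 1\{\sigma_{-\iota(y)}\cap(A_y\cup\Gamma(y))=\emptyset\}\big]\lambda(dy).$$
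By (8), the integrand is $v_\pi(A_y\cup\Gamma(y))+o(1)$. Hence (6) and (7) hold for $\pi$ up to $o(1)$, on $n$-small sets for each fixed $n$.

Let $d_n$ be the supremum of $|\zeta_\pi(A,x)-\zeta_\mu(A,x)|$ over $n$-small $A$ and all $x$. Contraction gives $d_n\le\kappa d_{n+1}+o(1)$. Iterating $l$ times gives $d_n\le\kappa^l+o(1)$ for every fixed $l$, so $d_n=o(1)$. Formula (6), started from the empty set, now shows that $v_\pi(B)-v_\mu(B)=o(1)$ on $n$-small sets.

Next, take mutually compatible points $x_1,\dots,x_l\in A$ belonging to distinct agents, which form a set $S$. Put $A'=A\cup\bigcup_r\Gamma(x_r)$. With respect to $m^{\otimes l}$, the density of seeing exactly these points in $A$ is
$$v_\mu(A')\prod_{j\in S}\lambda_j\quad\text{under }\mu,\qquad\mathbb E\frac{\mathbf 1\{\sigma_{-S}\cap A'=\emptyset\}}{Z_S}\quad\text{under }\pi.$$
Here $Z_S\ge4^{-l}$ is the admissible volume of the agents in $S$ given the others. It equals $\prod_{j\in S}a_j(\sigma)+O(l^2\delta)$. By (8), the two densities differ by $o(1)$.

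Tuples with a repeated agent have measure $o(1)$, and incompatible tuples have density zero under both laws. Both densities are at most $4^l$, so configurations of size $l$ contribute at most $(4n)^l/l!$. Summing over $l$ completes the proof. ∎

### A.4 The covariance bound

The essential feature of the next result is that $C_1$ does not depend on $K$.

**Proposition 8.** Let $C_1=2C_0+2$. For every $K\ge1$ there is $\delta_1(\alpha,K)>0$ such that every $(\alpha,\delta_1)$-system with $K(\pi)\le K$ satisfies
$$\operatorname{Var}_\pi\bar g\le C_1\|g\|^2\quad\text{for all }g\in L^2(m).$$

*Proof.* We may take $g$ bounded with $\|g\|=1$. In this proof, set $T=2500KC_0$. Constants denoted by $C$ may depend on $\alpha$ and $K$, and all estimates are uniform in $g$.

*Step 1: a test function.* Write $D_xF(\tau)=F(\tau\cup x)-F(\tau)$. Consider the birth-and-death process on finite configurations with generator
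$$\mathcal LF(\tau)=\int J_x(\tau)D_xF(\tau)\,\lambda(dx)-\sum_{x\in\tau}D_xF(\tau\setminus x),$$
and semigroup $P_t$. By (4), it is reversible for $\mu$, with Dirichlet form
$$\mathcal E_\mu(F,G)=\mathbb E_\mu\int J_x\,D_xF\,D_xG\,\lambda(dx).$$

The form $\mathcal B(u,u')=\operatorname{Cov}_\mu(\bar u-P_T\bar u,\bar u')$ is symmetric, and $0\le\mathcal B(u,u)\le\operatorname{Var}_\mu\bar u$. Among the functions $h=g+\sum_ic_i\mathbf 1_{\mathcal X_i}$, choose the minimizer of $\mathcal B(h,h)+|c|^2/T$. Comparison with $c=0$ and the optimality condition give
$$\mathcal B(h,h)+|c|^2/T\le C_0,\qquad\mathcal B(h,\mathbf 1_{\mathcal X_i})=-c_i/T.$$
In particular, $\|h\|\le C$. Under $\pi$, the difference $\bar h-\bar g$ is constant, because each agent has exactly one point.

Let $f=\int_0^TP_t\bar h\,dt$. The backward equation gives $-\mathcal Lf=\bar h-P_T\bar h$, so $\mathcal E_\mu(f,\bar u)=\mathcal B(h,u)$. Consequently,
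$$\mathcal E_\mu(f,\bar g)\le C_0,\qquad\sum_i\mathcal E_\mu(f,\bar{\mathbf 1}_{\mathcal X_i})^2\le\frac{C_0}T,\qquad\mathcal E_\mu(P_T\bar h,P_T\bar h)\le\frac{C_0}T.\tag{9}$$
The last bound follows from the spectral theorem and $se^{-2s}\le1-e^{-s}$.

*Step 2: decomposition into local functions.* Put
$$\varphi_x=J_xD_xf,\qquad\psi_x=J_xD_xP_T\bar h.$$
Construct the process from a Poisson set of birth attempts on $U\times[0,T]$, with intensity $\lambda\otimes dt$. Attempts and initial points have independent rate-one exponential lifetimes. An attempt succeeds if no living point conflicts with it.

The *clan* of an attempt consists of the attempt itself and, recursively, all attempts that precede a member and conflict with it. Let $\mathcal R^0$ be the union of the conflict sets of the clan. The fate of the attempt depends on the initial configuration only within $\mathcal R^0$.

Let $\mathsf M$ be the measure obtained by summing over a marked attempt and averaging over the Poisson set. Denote the position of the marked attempt by $z$, and its clan size by $n-1$. Then
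$$P_t\bar h(\tau)=e^{-t}\bar h(\tau)+\int h(z)\,q_t(\tau\cap\mathcal R^0)\,d\mathsf M.\tag{10}$$
Here $q_t\in[0,1]$ is the probability, over the initial lifetimes, that the marked attempt is alive at time $t$.

Explored backwards in time, a clan of size $l$ grows at rate at most $\Lambda l$. Its size is therefore dominated by a geometric variable of mean $e^{\Lambda T}$. Counting chains of attempts with increasing times also gives, for every $y$,
$$\mathsf M(y\in\mathcal R^0)\le\sum_{l\ge1}\frac{(\Lambda T)^l}{l!}=e^{\Lambda T}-1.$$

Let $\mathsf M_x$ be the restriction of $\mathsf M$ to $\{x\in\mathcal R^0\}$, plus a unit atom with $z=x$, $\mathcal R^0=\emptyset$ and $n=1$. Its mass is at most $e^{\Lambda T}$. The set $\mathcal R=\mathcal R^0\cup\Gamma(x)$ is $n$-small. By (10), each of $\varphi_x$ and $\psi_x$ has the form
$$\int G(\tau\cap\mathcal R)\,d\mathsf M_x,\qquad|G|\le T|h(z)|,\tag{11}$$
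where the function $G$ depends on $x$ and on the integration variable.

Put $\overline{\mathsf M}=m(dx)\,\mathsf M_x$. The clan bound and $m(\mathcal R^0)\le n$ give
$$\int h(z)^2n^3\,d\overline{\mathsf M}\le C.\tag{12}$$
For $Y=U$ put $\gamma_Y=1$, and for $Y=\mathcal X_i$ put $\gamma_Y=\delta$. For every $y$,
$$\int_{x\in Y}\frac{\mathbf 1\{y\in\mathcal R\}}n\,d\overline{\mathsf M}\le\int_{y\in\mathcal R^0}\frac{m(\mathcal R^0\cap Y)}n\,d\mathsf M+e^{\Lambda T}m(\Gamma(y)\cap Y)\le C\gamma_Y.$$
Thus, for any nonnegative integrand $u$, Cauchy–Schwarz yields
$$\sum_j\Big(\int_{x\in Y}|h(z)|\,u\,\mathbf 1\{\sigma_j\in\mathcal R\}\,d\overline{\mathsf M}\Big)^2\le C\gamma_Y\int_{x\in Y}h(z)^2u^2\,n\,|\sigma\cap\mathcal R|\,d\overline{\mathsf M}.\tag{13}$$
Since conditional densities are at most 4, we also have
$$\mathbb E|\sigma\cap\mathcal R|^2\le Cn^2,\qquad\mathbb E\big[|\sigma\cap\mathcal R|\,\mathbf 1\{\sigma_i\in\mathcal R\}\big]\le C\delta n^2.\tag{14}$$

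*Step 3: transfer of expectations.* Let $H(x)=\int|h(z)|\,d\mathsf M_x$, and let $H_l(x)$ be the same integral restricted to $n>l$. By (12), $\|H\|\le C$ and $\|H_l\|^2\le C/l$.

Apply Lemma 7 to (11), and to a product of two such integrals. For fixed $l$,
$$|\mathbb E_\pi\varphi_x(\sigma_{-\iota(x)})-\mathbb E_\mu\varphi_x|\le o(1)H(x)+CH_l(x),$$
$$|\mathbb E_\pi\psi_x(\sigma_{-\iota(x)})^2-\mathbb E_\mu\psi_x^2|\le o(1)H(x)^2+CH(x)H_l(x).$$
Since $l$ is arbitrary,
$$\int|\mathbb E_\pi\varphi_x(\sigma_{-\iota(x)})-\mathbb E_\mu\varphi_x|^2dm=o(1),\qquad\int|\mathbb E_\pi\psi_x(\sigma_{-\iota(x)})^2-\mathbb E_\mu\psi_x^2|\,dm=o(1).\tag{15}$$

Define
$$B_i(\sigma)=\int_{\mathcal X_i}\varphi_x(\sigma_{-i})\,\lambda(dx).$$
By (9) and (15), $\sum_i(\mathbb EB_i)^2\le C_0/T+o(1)$. Deleting $\sigma_j$ changes a term of (11) only if $\sigma_j\in\mathcal R$. Hence (3), (13) with $Y=\mathcal X_i$ and $u=1$, (14) and (12) give $\sum_i\operatorname{Var}B_i\le C\delta$. We obtain
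$$\sum_i\mathbb EB_i^2\le C_0/T+o(1).\tag{16}$$

*Step 4: comparison of generators.* We have
$$Q_if=D_{\sigma_i}f(\sigma_{-i})-(1+w_i)B_i.$$
Comparing with $\mathcal Lf$ gives the exact identity
$$\bar h=Qf+P_T\bar h+W+W',\tag{17}$$
where
$$W=\sum_iw_iB_i,\qquad W'=\int\big(\varphi_x(\sigma_{-\iota(x)})-\varphi_x(\sigma)\big)\lambda(dx).$$
We bound the variances of the last three terms of (17).

First, (3), (15), (9) and $m\le\lambda$ give
$$\operatorname{Var}_\pi P_T\bar h\le4K\int\mathbb E_\pi\psi_x(\sigma_{-\iota(x)})^2dm\le4KC_0/T+o(1).$$

Second, a term of (11) contributes to $W'(\sigma)-W'(\sigma_{-j})$ only if both $\sigma_j$ and $\sigma_{\iota(x)}$ lie in $\mathcal R$. Apply (13) with $Y=U$ and $u=\mathbf 1\{\sigma_{\iota(x)}\in\mathcal R\}$. Together with (3), (14) and (12), this gives $\operatorname{Var}W'\le C\delta$.

Third,
$$W(\sigma)-W(\sigma_{-j})=\sum_i\big(w_i(\sigma)-w_i(\sigma_{-j})\big)B_i(\sigma)+\sum_iw_i(\sigma_{-j})\big(B_i(\sigma)-B_i(\sigma_{-j})\big).$$
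The matrix $(p_{ij})$ has norm at most one. By (8), the squares of the first sum therefore add up, over $j$, to at most $256\sum_iB_i^2$. For the second sum, apply (13) with $Y=U$ and $u=|w_{\iota(x)}(\sigma)|+16\delta$. By (8), (14) and Cauchy–Schwarz,
$$\mathbb E\big[u^2|\sigma\cap\mathcal R|\big]\le Cn\sqrt\delta,$$
so this contribution is $o(1)$. By (3) and (16),
$$\operatorname{Var}W\le512KC_0/T+o(1).$$

The standard deviation of $P_T\bar h+W+W'$ is thus at most
$$25\sqrt{KC_0/T}+o(1)=\tfrac12+o(1).$$

*Step 5: the main term.* Computing conditional covariances,
$$\langle\bar g,Qf\rangle=\sum_i\mathbb E\Big[(1+w_i)\Big(\int_{\mathcal X_i}g(x)\varphi_x(\sigma_{-i})\,\lambda(dx)-B_i\,E_ig(\sigma_i)\Big)\Big].$$
By (8), (15) and $|\varphi_x|\le TH(x)$, the integrals contribute $\mathcal E_\mu(f,\bar g)+o(1)\le C_0+o(1)$. Since $\sum_i(E_ig(\sigma_i))^2\le4$, the other terms contribute at most $8\sqrt{C_0/T}+o(1)\le1/6+o(1)$, by (16).

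Take the covariance of (17) with $\bar g$, and write $s=\operatorname{Var}_\pi\bar g$. For small $\delta$ we find $s\le C_0+\frac12+\sqrt s$. As $\sqrt s\le(s+1)/2$, it follows that $s\le2C_0+2$. ∎

### A.5 Proof of Theorem 1(a)

**Lemma 9.** The kernel of $Q$ consists of the constants. For $i\ne j$,
$$\langle Q_if,Q_jf\rangle\ge-5p_{ij}\|Q_if\|\,\|Q_jf\|.$$

*Proof.* The first claim is clear for $N=1$. For $N\ge2$, induction on pinned systems shows that a function in the kernel depends only on $\sigma_1$, and also only on $\sigma_2$. Their joint density is positive on compatible pairs. Any two states of agent 1 share a set of compatible states of agent 2 of positive measure, so the function is constant.

For the second claim, condition on all agents except $i$ and $j$, and write $p=p_{ij}$. Their available sets have measure at least $1/4$. The conflict kernel between these sets has row and column integrals at most $p$, hence operator norm at most $p$.

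Let $\phi(\sigma_i)$ and $\phi'(\sigma_j)$ be centred, and let $Z$ be the conditional normalizing constant. Centring gives $|\int\phi\,dm|\le2p\|\phi\|$, and likewise for $\phi'$, with integrals and norms over the available sets. Therefore
$$Z|\mathbb E\phi\phi'|\le(p+4p^2)\|\phi\|\|\phi'\|,\qquad Z\,\mathbb E\phi^2\ge(\tfrac14-p)\|\phi\|^2.$$
The conditional correlation is thus at most $5p$.

Subtract from $f$ its conditional mean given the other $N-2$ agents. Then $u=E_if$ and $v=E_jf$ satisfy $|\langle u,v\rangle|\le5p\|u\|\|v\|$. If either vanishes, the claim is immediate. Otherwise, let $f'$ be the projection of $f$ onto the plane that they span. In this plane $f'-u\perp u$ and $f'-v\perp v$, so the cosine between $f'-u$ and $f'-v$ has absolute value at most $5p$. The component $f-f'$ contributes nonnegatively to $\langle f-u,f-v\rangle$. ∎

Set
$$C_2=e^4C_1,\qquad K_0=6\cdot20^{2C_2}.$$
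We prove $K(\pi)\le K_0$ by induction on $N$, for all $(\alpha,\delta)$-systems with $\delta$ small in terms of $\alpha$ alone.

If $N\le2K_0$ and $\delta\le1/(20K_0)$, Lemma 9 gives $Q^2\succeq Q/2$, so $K(\pi)\le2$. Now let $N>2K_0$, and suppose that all smaller systems have constant at most $K_0$.

*Step 1: a preliminary bound.* By induction, $(Q-Q_j)^2\succeq(Q-Q_j)/K_0$ for every $j$. Summing over $j$, as in [20], gives
$$(N-2)Q^2+Q\succeq\frac{N-1}{K_0}Q.$$
Hence $Q^2\succeq Q/(2K_0)$ and $K(\pi)\le2K_0$.

*Step 2: reduction to a random block.* Take $\delta\le\delta_1(\alpha,2K_0)$. Proposition 8 and (2) give
$$\operatorname{Var}\sum_ig_i(\sigma_i)\le C_2\sum_i\operatorname{Var}g_i(\sigma_i)$$
for the system and all its pinned systems. Choosing $g_i=\mathbb E[f\mid\sigma_i]$ and applying Cauchy–Schwarz to $\operatorname{Cov}(f,\sum_ig_i)$ yields
$$\sum_i\operatorname{Var}\mathbb E[f\mid\sigma_i]\le C_2\operatorname{Var}f.$$

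For a set $S$ of agents, let $V_S=\mathbb E\operatorname{Var}(f\mid\sigma_{-S})$. Applied to pinned systems, the last inequality says that $\sum_{i\in S}(V_S-V_{S\setminus i})\le C_2V_S$. Removing a uniformly chosen element from $S$ therefore retains, on average, a fraction at least $1-C_2/|S|$ of $V_S$. Since $1-t\ge e^{-2t}$ on $[0,1/2]$, a uniform set $S$ of size $s\ge2C_2$ satisfies
$$\operatorname{Var}f\le(N/s)^{2C_2}\,\mathbb E_SV_S.\tag{18}$$
We take $s=\lfloor N/10\rfloor$, so that $N/s\le20$.

*Step 3: the variance in a random block.* Let $b_i=\|Q_if\|$, which does not depend on $S$. Let $\mathsf C_S$ be the matrix $(5p_{ij})$ with all rows and columns outside $S$ set to zero. By the induction hypothesis, we can solve
$$\sum_{i\in S}Q_i\phi=f-\mathbb E[f\mid\sigma_{-S}].$$
The vector $u_i=\mathbf 1_S(i)\|Q_i\phi\|$ then satisfies $|u|^2\le K_0V_S$ and $V_S\le b^\top u$.

For $i\in S$, pair the equation with $Q_i\phi$. Lemma 9 gives $b_iu_i\ge u_i^2-u_i(\mathsf C_Su)_i$. Thus $u\le b+\mathsf C_Su$ componentwise. Iterating $l$ times,
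$$V_S\le\sum_{r<l}b^\top\mathsf C_S^rb+|\mathsf C_S^lb|\sqrt{K_0V_S},$$
and therefore
$$V_S\le2\sum_{r<l}b^\top\mathsf C_S^rb+K_0\,b^\top\mathsf C_S^{2l}b.$$

Expand a row sum of $\mathbb E_S\mathsf C_S^r$ over walks of length $r$. Self-avoiding walks contribute at most $(5s/N)^r\le2^{-r}$. Walks that repeat a vertex contribute at most $r^25^r\delta$. The matrix is symmetric and nonnegative, so its norm is at most $2^{-r}+r^25^r\delta$.

Choose $l$ with $4^l\ge K_0$, and then $\delta$ small enough. We obtain $\mathbb E_SV_S\le6|b|^2$. With (18), this gives $K(\pi)\le K_0$ and closes the induction. ∎

In particular, the conclusion of Proposition 8 holds for all $(\alpha,\delta)$-systems with $\delta$ small in terms of $\alpha$.

### A.6 Proof of Theorem 1(b)

Constants now depend only on $\alpha$. Let $\mathrm{KL}(\nu\|\pi)<\infty$. We write $\nu_i$ for the marginals of $\nu$, and identify single-agent laws with their densities relative to $m$.

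**Lemma 10.** For small $\delta$, there is $C_3\ge1$ such that $\sum_i\mathrm{KL}(\nu_i\|\pi_i)\le C_3\,\mathrm{KL}(\nu\|\pi)$.

*Proof.* Choose $\epsilon_0>0$ with $\alpha'=\alpha+2\epsilon_0<\alpha_c$. If $|g|\le\epsilon_0$ and $t\in[0,1]$, replacing $m$ by $e^{tg-\epsilon_0}m$ gives an $(\alpha',\delta)$-system. Its covariance bound, integrated twice in $t$, gives
$$\log\mathbb E_\pi e^{\bar g}\le\mathbb E_\pi\bar g+C\|g\|^2.$$

Put $r=\nu_i/\pi_i$ on $\mathcal X_i$ and $M=\exp(8e^4)$. We use the inequality $\mathrm{KL}(\nu\|\pi)\ge\mathbb E_\nu\bar g-\log\mathbb E_\pi e^{\bar g}$ twice.

First take $g=t(r-1)\mathbf 1\{r\le M\}$, with $t>0$ a sufficiently small constant. By (2),
$$\mathrm{KL}(\nu\|\pi)\ge\frac t2\sum_i\int_{r\le M}(r-1)^2d\pi_i.$$

Next take $g=\mathbf 1\{r>M\}\log r$. Successive conditioning and (2) give $\mathbb E_\pi e^{\bar g}\le\prod_i(1+4e^4\nu_i\{r>M\})$. Hence
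$$\mathrm{KL}(\nu\|\pi)\ge\frac12\sum_i\int_{r>M}r\log r\,d\pi_i.$$

To conclude, bound $r\log r-r+1$ by $(r-1)^2$ when $r\le M$, and by $r\log r$ otherwise. ∎

For a set $S$ of agents, put
$$H_S=\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot\mid\sigma_{-S})\,\|\,\pi(\cdot\mid\sigma_{-S})\big).$$
Call $S$ *light* if $\sum_{j\in S}p_{ij}\le1/40$ for every $i$.

**Lemma 11.** If $S$ is light, then $H_S\le C\sum_{i\in S}H_{\{i\}}$.

*Proof.* After pinning, we may suppose that $S$ contains all agents. The convex function $\Psi(t)=(1+t)\log(1+t)-t$ satisfies $\Psi(ct)\le c^2\Psi(t)$ for $c\ge1$ and $t\ge0$. If a density $\pi'$ takes values in $\{0\}\cup[e^{-4},4]$ and $\nu'\ll\pi'$, then
$$C^{-1}\mathrm{KL}(\nu'\|\pi')\le\int\Psi(|\nu'-\pi'|)\,dm\le C\,\mathrm{KL}(\nu'\|\pi').\tag{19}$$
This follows from $\mathrm{KL}(\nu'\|\pi')=\int\pi'\Psi(\nu'/\pi'-1)\,dm$ and the fact that $\Psi(t)$ is comparable to $t^2$ on $[-1,1]$.

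The symmetric kernel
$$\mathsf K(x,y)=4\cdot\mathbf 1\{y\in\Gamma(x)\}+16p_{\iota(x)\iota(y)}$$
has row integrals at most $1/2$. Thus $\mathsf G=\sum_{r\ge0}\mathsf K^r$ is symmetric and satisfies $\mathsf G1\le2$. The formula $J_x/a_j$ shows that, for $x\in\mathcal X_j$,
$$|\pi_j(x\mid\sigma_{-j})-\pi_j(x\mid\sigma'_{-j})|\le\sum_{y\in\sigma\triangle\sigma'}\mathsf K(x,y).$$
Also put $d_\sigma(x)=|\nu_j(x\mid\sigma_{-j})-\pi_j(x\mid\sigma_{-j})|$.

Fix $i$ and condition both laws on the same $\sigma_{<i}$. Let $d=\mathbb E_\nu[d_\sigma\mid\sigma_{<i}]$. Couple the two conditional laws, and let $D$ be the mean density of $\sigma\triangle\sigma'$. Choose one of the $n$ remaining agents uniformly, and resample it in each copy from that copy's conditional law, using a maximal coupling. Both marginals are preserved, and the new density is at most
$$(1-1/n)D+(d+\mathsf KD)/n.$$
This order-preserving map contracts $L^1(m)$ and has fixed point $\mathsf Gd$. Iterating, we obtain
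$$|\nu_i(\cdot\mid\sigma_{<i})-\pi_i(\cdot\mid\sigma_{<i})|\le\mathsf Gd\quad\text{on }\mathcal X_i.$$

The chain rule, (2), (19) and Jensen's inequality now give
$$\mathrm{KL}(\nu\|\pi)\le C\,\mathbb E_\nu\int_U\Psi(\mathsf Gd_\sigma)\,dm\le4C\,\mathbb E_\nu\int_U\Psi(d_\sigma)\,dm\le C'\sum_jH_{\{j\}}.\qquad∎$$

By the chain rule and Lemma 10 for pinned systems, $\sum_{i\in S}(H_S-H_{S\setminus i})\le C_3H_S$. As in (18), a uniform set of size $s\ge2C_3$ satisfies
$$\mathrm{KL}(\nu\|\pi)\le\theta^{-2C_3}\,\mathbb E_SH_S,\qquad\theta=s/N.\tag{20}$$
Assume $\delta\le1/(320C_3)$. All sets of size at most $\lceil2C_3\rceil$ are then light, so Lemma 11 applies directly if $N\le\lceil2C_3\rceil$. Otherwise take
$$\theta_0=(40e)^{-2}(2N)^{-160\delta},\qquad s=\max\{\lceil2C_3\rceil,\lfloor\theta_0N\rfloor\}.$$

If $s=\lceil2C_3\rceil$, every $S$ is light. In the other case $\theta\le\theta_0$. Since $\mathbb P(J\subset S)\le\theta^{|J|}$ for every $J$, we have for $t\ge0$
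$$\mathbb E_S\exp\Big(\frac t\delta\sum_{j\in S}p_{ij}\Big)\le\exp(\theta e^t/\delta).$$
Taking $e^t=1/(40\theta)$ and a union bound over $i$ gives
$$\mathbb P(S\text{ is not light})\le N(40e\theta)^{1/(40\delta)}\le N\theta^{1/(80\delta)}\le\tfrac12\theta^{2C_3}.$$

Always $H_S\le\mathrm{KL}(\nu\|\pi)$, so the sets that are not light can be absorbed into the left side of (20). Since $\theta\ge\theta_0/2$, Lemma 11 gives
$$\mathrm{KL}(\nu\|\pi)\le CN^{C\delta}\sum_iH_{\{i\}}.$$
Updating agent $i$ reduces the relative entropy by exactly $H_{\{i\}}$. Averaging over $i$ and using convexity proves (b). ∎

## References

[1] H. Wang, A. Papachristodoulou, K. Margellos, "Distributed safe control design and probabilistic safety verification for multi-agent systems," arXiv:2303.12610.

[2] A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automat. Control*, 2017.

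[3] L. Wang, A. D. Ames, M. Egerstedt, "Safety barrier certificates for collisions-free multirobot systems," *IEEE Trans. Robotics*, 2017.

[4] S. Garatti, M. C. Campi, "Risk and complexity in scenario optimization," *Math. Program.*, 2022.

[5] S. Garatti et al., "Scenario theory for multi-criteria data-driven decision making," arXiv:2604.00553.

[6] M. Jerrum, "A very simple algorithm for estimating the number of k-colorings of a low-degree graph," *Random Structures Algorithms*, 1995.

[7] E. Vigoda, "Improved bounds for sampling colorings," *J. Math. Phys.*, 2000.

[8] C. Carlson, E. Vigoda, "Flip dynamics for sampling colorings: improving (11/6−ε) using a simple metric," *SODA*, 2025.

[9] M. Dyer, A. Frieze, "Randomly coloring graphs with lower bounds on girth and maximum degree," *Random Structures Algorithms*, 2003.

[10] Z. Chen, K. Liu, N. Mani, A. Moitra, "Strong spatial mixing for colorings on trees and its algorithmic applications," *FOCS*, 2023.

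[11] E. Davies, W. Perkins, "Approximately counting independent sets of a given size in bounded-degree graphs," *SIAM J. Comput.*, 2023.

[12] V. Jain, M. Michelen, H. T. Pham, T.-D. Vuong, "Optimal mixing of the down-up walk on independent sets of a given size," *FOCS*, 2023.

[13] D. Weitz, "Counting independent sets up to the tree threshold," *STOC*, 2006.

[14] M. Michelen, W. Perkins, "Analyticity for classical gasses via recursion," *Comm. Math. Phys.*, 2023.

[15] A. D. Barbour, "Stein's method and Poisson process convergence," *J. Appl. Probab.*, 1988.

[16] P. A. Ferrari, R. Fernández, N. L. Garcia, "Perfect simulation for interacting point processes, loss networks and Ising models," *Stochastic Process. Appl.*, 2002.

[17] N. Anari, K. Liu, S. Oveis Gharan, "Spectral independence in high-dimensional expanders and applications to the hardcore model," *FOCS*, 2020.

[18] Z. Chen, K. Liu, E. Vigoda, "Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion," *STOC*, 2021.

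[19] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong, "Entropic independence: optimal mixing of down-up random walks," *STOC*, 2022.

[20] S. Knabe, "Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets," *J. Stat. Phys.*, 1988.

[21] K. Marton, "Logarithmic Sobolev inequalities in discrete product spaces," *Combin. Probab. Comput.*, 2019.

[22] H. Liu, Y. Yin, "Simple parallel algorithms for single-site dynamics," *STOC*, 2022.

[23] C. J. Clopper, E. S. Pearson, "The use of confidence or fiducial limits illustrated in the case of the binomial," *Biometrika*, 1934.

[24] G. Last, M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.
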